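\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Quaternion matrix rank-$p$ decomposition with the optimal number of equal inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Jiang and Zhu proved that a quaternion positive semidefinite matrix is a sum of rank-one terms having equal inner products with four given Hermitian matrices. We show that, for terms of rank at most $p$, the optimal number of matrices is exactly $2p^2+3p-1$. Once the rank $r$ exceeds an explicit polynomial in $p$, this number is attained with the fewest possible terms, $\lceil r/p\rceil$. For $4p$ matrices, $\lceil r/p\rceil$ terms suffice at every rank. We also obtain the optimal real and complex numbers, and derive consequences for the joint numerical range, the $\mathcal S$-Procedure and quadratically constrained optimization.
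\end{abstract}

\section{Introduction}

Quaternions are a convenient way to encode color images, polarized signals and rotations, and optimization over quaternion variables now has a theory of its own \cite{FMB,HJZ}. As in the real and complex domains, quadratic problems are often treated by semidefinite relaxation. One then has to break a positive semidefinite matrix into pieces of low rank that still satisfy the constraints. This paper determines how many constraints such a decomposition can respect.

The subject began with Sturm and Zhang \cite{SZ}, who wrote a real positive semidefinite matrix of rank $r$ as a sum of $r$ rank-one terms having equal inner products with \emph{one} given matrix. Huang and Zhang \cite{HZ} handled \emph{two} complex matrices, and He, Jiang and Zhu \cite{HJZ} handled \emph{four} quaternion matrices. Ai, Huang and Zhang \cite{AHZ} admitted a third complex matrix at the price of two exceptional terms. Damm and Fa{\ss}bender \cite{DF} proved real and complex results of the same kind in the language of zero diagonals; see also the review in \cite{ALY}. For rank-one terms without exceptions, the numbers one, two and four cannot be increased. We show that they are the first members of three sequences. For terms of rank at most $p$, the optimal numbers are
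\[
\tfrac12(p^2+3p-2)\ \text{ over }\mR,\qquad p^2+2p-1\ \text{ over }\mC,\qquad 2p^2+3p-1\ \text{ over }\mH .
\]
In the quaternion domain the sequence is $4,13,26,43,\dots$, and the case $p=1$ of our theorem contains the decomposition theorems of \cite{SZ,HZ,HJZ}.

Quadratic growth in $p$ is familiar from the rank bound of Barvinok \cite{Bar} and Pataki \cite{Pat}. That bound supplies a single low-rank matrix with prescribed inner products, whereas we need many such matrices with a prescribed sum. The hardest case is that of $r/p$ terms, since after a change of basis the terms must then be mutually orthogonal projections. We reach the optimal number of matrices in this case when $r$ is large, and we show that some lower bound on $r$ is needed. The method also gives an inclusion between joint numerical ranges, an $\mathcal S$-Procedure with orthogonality constraints, and an exact relaxation of a multi-block quadratic program.

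Section \ref{sec:pre} fixes notation, and Section \ref{sec:main} contains the decomposition theorem and its proof. Sections \ref{sec:jnr}, \ref{sec:S} and \ref{sec:qcqp} treat the three consequences in turn.

\section{Preliminaries}\label{sec:pre}

We treat the three domains together. Throughout, $\mF$ is $\mR$, $\mC$ or $\mH$, and $d=\dim_{\mR}\mF\in\{1,2,4\}$.

\subsection{Vectors and Matrices}

Scalars act on $\mF^n$ from the right, and dimensions of subspaces of $\mF^n$ are taken over $\mF$. We write $A^H$ for the conjugate transpose, and call $x,y$ orthogonal if $x^Hy=0$. The orthogonal projection onto a subspace $E$ is $P_E$; all projections below are orthogonal. We put $A\bullet B=\re\tr(A^HB)$. The identity $\re\tr(AB)=\re\tr(BA)$ holds in all three domains.

\subsection{Hermitian and Positive Semidefinite Matrices}

The $n\times n$ Hermitian matrices over $\mF$ form a real vector space $\cH^n$ of dimension
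\[
h(n)=n+\tfrac d2\,n(n-1).
\]
Each has an orthonormal eigenbasis with real eigenvalues. The \emph{compression} of $A\in\cH^n$ to a subspace $E$ is $V^HAV$, where the columns of $V$ are an orthonormal basis of $E$. For $A_1,\dots,A_m\in\cH^n$ we write
\[
\cA(X)=(A_1\bullet X,\dots,A_m\bullet X)\in\mR^m,
\]
and we define $\cB$ from $B_1,\dots,B_m$ in the same way. The three sequences in the introduction are the values of
\[
\kappa(p)=h(p+1)-2=\tfrac d2\,p(p+1)+p-1 .
\]
We use the following form of the Barvinok--Pataki bound.

\begin{lemma}[\cite{Bar,Pat}]\label{lem:BP}
Let $m\le\kappa(p)$ and $Y\succeq0$. There is $Y'\succeq0$ with $\rank Y'\le p$, $\tr Y'=\tr Y$ and $\cA(Y')=\cA(Y)$.
\end{lemma}

\begin{proof}
Take $Y'\succeq 0$ of least rank satisfying the $m+1$ equations. If $\rank Y'>p$, then $h(p+1)>m+1$ gives a nonzero Hermitian $D$ with range in the range of $Y'$, $\tr D=0$ and $\cA(D)=0$. For the largest $t$ with $Y'+tD\succeq0$, this matrix has smaller rank, a contradiction.
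\end{proof}

\section{The Quaternion Matrix Rank-$p$ Decomposition Method}\label{sec:main}

Let $X\succeq0$ have rank $r\ge 1$. The theorems of \cite{SZ}, \cite{HZ} and \cite{HJZ} state, for $d=1,2,4$ respectively, that for any $A_1,\dots,A_d\in\cH^n$ one can write
\begin{equation}\label{eq:old}
X=\sum_{i=1}^r x_ix_i^H,\qquad x_i^HA_kx_i=\frac{A_k\bullet X}{r}\quad(1\le i\le r,\ 1\le k\le d).
\end{equation}
More generally, a \emph{$(p,N)$-decomposition} of $X$ for $A_1,\dots,A_m$ is a representation
\[
X=\sum_{i=1}^N X_i,\qquad X_i\succeq0,\quad \rank X_i\le p,\quad \cA(X_i)=\frac{\cA(X)}{N}\quad(1\le i\le N).
\]
It can exist only if $r\le pN$. How large may $m$ be? Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p,N,m$ be positive integers, let $A_1,\dots,A_m\in\cH^n$, and let $X\succeq0$ have rank $r\le pN$. Then $X$ has a $(p,N)$-decomposition in each of the following cases:
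\begin{enumerate}
\item[(a)] $m\le dp$;
\item[(b)] $m\le\kappa(p)$ and $N\ge2(r-p)$;
\item[(c)] $m\le\kappa(p)$ and $N\ge17p^5(m+1)^8$.
\end{enumerate}
The number $\kappa(p)$ is optimal: for every $X\succeq0$ of rank greater than $p$, there are $\kappa(p)+1$ Hermitian matrices for which $X$ has no $(p,N)$-decomposition, whatever $N$ is.
\end{theorem}

The bound in (c) does not involve $r$ or $n$, so it allows $N=\lceil r/p\rceil$ for all large $r$. To prove (c), we set aside a subspace on which all the matrices are close to scalar, in the sense of rank. We then remove terms one at a time from its complement. When this can no longer be continued, the reserved subspace absorbs what is left, by means of (b).

\begin{proof}
We begin with a reduction. For $s\ge r$, write $X=GG^H$ with $G\in\mF^{n\times s}$, and put
\begin{equation}\label{eq:B}
B_k=G^HA_kG-\frac{A_k\bullet X}{s}\,I_s .
\end{equation}
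These matrices have trace zero. Call a subspace $E\subseteq\mF^s$ \emph{balanced} if $\cB(P_E)=0$, that is, if all the compressions of the $B_k$ to $E$ have trace zero. For such $E$,
\begin{equation}\label{eq:red}
\cA(GP_EG^H)=\frac{\dim E}{s}\,\cA(X).
\end{equation}
For (a) and (c) it therefore suffices to take $s=pN$ and split $\mF^s$ into $N$ mutually orthogonal balanced subspaces of dimension $p$. Note that the orthogonal complement of one balanced subspace inside another is balanced.

\medskip\noindent
\textbf{Step 1: a second-order condition.}

We prove the following for arbitrary $B_1,\dots,B_m\in\cH^s$, $c\in\mR^m$ and $1\le q<s$. The argument compares descent directions with constraints, as is usual in low-rank semidefinite programming \cite{BVB}.

\smallskip\noindent
\emph{Claim 1. Suppose that no projection $P$ of rank $q$ has $\cB(P)=c$. Then there is $\lambda\in\mR^m$ such that the eigenvalues of $C=\sum_k\lambda_kB_k$ can be listed as $\gamma_1,\dots,\gamma_s$ with}
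\[
\gamma_1+\dots+\gamma_q>\lambda^\top c
\qquad\text{\emph{and}}\qquad
\nu:=\#\{(i,j):i\le q<j,\ \gamma_j<\gamma_i\}<\frac md .
\]

Let $P$ minimize $\|\cB(P)-c\|^2$ over the projections of rank $q$, and set $\lambda=\cB(P)-c\ne0$. Then $C\bullet P=\lambda^\top c+\|\lambda\|^2>\lambda^\top c$. Choose an orthonormal basis in which $P=\diag(I_q,0)$. For a matrix $\Delta=(\Delta_{ji})_{j>q,\,i\le q}$ over $\mF$, put
\[
\Omega=\begin{bmatrix}0&-\Delta^H\\ \Delta&0\end{bmatrix},\qquad
P_1=\begin{bmatrix}0&\Delta^H\\ \Delta&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}-\Delta^H\Delta&0\\0&\Delta\Delta^H\end{bmatrix}.
\]
Then $P(t)=e^{t\Omega}Pe^{-t\Omega}=P+tP_1+t^2P_2+O(t^3)$ is a curve of projections of rank $q$. Minimality gives $\lambda^\top\cB(P_1)=C\bullet P_1=0$ for every $\Delta$. Hence $C$ is block diagonal, and we may assume $C=\diag(\gamma_1,\dots,\gamma_s)$. This proves the first inequality.

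The matrices $\Delta$ supported on the $\nu$ pairs in the claim form a real space of dimension $d\nu$. The real linear map $\Delta\mapsto\cB(P_1)$ takes values in $\lambda^\perp$, which has dimension $m-1$. If $d\nu\ge m$, some nonzero such $\Delta$ has $\cB(P_1)=0$. For small $t\neq0$ we then get
\[
\|\cB(P(t))-c\|^2=\|\lambda\|^2+2t^2\sum_{i\le q<j}(\gamma_j-\gamma_i)|\Delta_{ji}|^2+O(t^3)<\|\lambda\|^2 ,
\]
which contradicts minimality. This proves Claim 1.

\medskip\noindent
\textbf{Step 2: proof of (a).}

\smallskip\noindent
\emph{Claim 2. If $B_1,\dots,B_m\in\cH^s$ have trace zero and $m\le d\min(q,s-q)$, there is a balanced subspace of dimension $q$.}

\smallskip
Suppose not. Put $\mu=\min(q,s-q)$ and apply Claim 1 with $c=0$, so that $\nu<\mu$. For real $\theta$ let
\[
a=\#\{i\le q:\gamma_i>\theta\},\qquad b=\#\{j>q:\gamma_j\le\theta\}.
\]
Then $ab\le\nu$. If $a,b\ge1$, it follows that $a+b\le ab+1\le\mu$, and so
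\[
\frac aq\le1-\frac b{s-q}.
\]
This inequality is also true if $a=0$ or $b=0$. Thus, for every $\theta$, the proportion of $\gamma_1,\dots,\gamma_q$ exceeding $\theta$ is at most the proportion of $\gamma_{q+1},\dots,\gamma_s$ exceeding $\theta$. Integrating over $\theta\ge\min_i\gamma_i$ shows that the mean of the first group is at most the mean of the second. The first mean is positive by Claim 1. Hence $\tr C>0$, a contradiction.

Part (a) follows by applying Claim 2 with $q=p$ to $\mF^{pN}$ and then to the successive orthogonal complements, until only $p$ dimensions remain.

\medskip\noindent
\textbf{Step 3: proof of (b).}

In Steps 3--5 we assume $m\le\kappa(p)$. The next claim adapts the two-point case of Dobbins's theorem on barycenters in polytope skeleta \cite{Dob,BFZ}. It rests on the connectedness of the one-skeleton of a convex body \cite{LR}, which we prove in the form we need.

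\smallskip\noindent
\emph{Claim 3. If $Y\succeq0$ has rank $t>p$, then $Y=Y_++Y_-$ with $Y_\pm\succeq0$, $\cA(Y_+)=\cA(Y_-)$ and $\rank Y_\pm\le p+\lfloor(t-p)/2\rfloor$.}

\smallskip
Write $Y=JJ^H$ with $J\in\mF^{n\times t}$. For $Z\in\cH^t$ put $k_\pm(Z)=\dim\ker(I\mp Z)$, and define
\[
Q=\{Z\in\cH^t:-I\preceq Z\preceq I,\ \cA(JZJ^H)=0\},\qquad
T=\{Z\in Q:k_+(Z)+k_-(Z)\ge t-p\}.
\]
The set $Q$ is compact and convex and contains $0$. The set $T$ is compact because $k_\pm$ are upper semicontinuous.

If $Z\in Q\setminus T$, then $Z$ has $p+1$ orthonormal eigenvectors with eigenvalues in $(-1,1)$. The Hermitian matrices $D$ with range in their span and with $\cA(JDJ^H)=0$ form a real space of dimension at least $h(p+1)-m\ge2$. For all small such $D$ we have $Z\pm D\in Q$. So every face of $Q$ containing $Z$ has dimension at least two.

We show by induction on dimension that $T\cap\Phi$ is nonempty and connected for every nonempty face $\Phi$ of $Q$. This is clear if $\Phi\subseteq T$, which holds when $\dim\Phi\le1$. It also holds when a relative interior point $Z$ of $\Phi$ lies in $T$. Indeed, any $Z'\in\Phi$ then satisfies $Z=\theta Z'+(1-\theta)Z''$ for some $Z''\in\Phi$ and $0<\theta<1$, and so $\ker(I\mp Z)\subseteq\ker(I\mp Z')$.

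In the remaining case, $\dim\Phi\ge2$ and $T\cap\Phi$ lies in the relative boundary of $\Phi$. Let $\Sigma$ be the unit sphere of the linear space parallel to $\Phi$; it is connected. For $\Lambda\in\Sigma$ let $\Phi_\Lambda$ be the proper face of $\Phi$ on which $\Lambda\bullet Z$ is maximal. Then $T\cap\Phi$ is the union of the sets $T\cap\Phi_\Lambda$, which are nonempty and connected by induction. Suppose that $T\cap\Phi$ is the union of disjoint nonempty compact sets $T_1,T_2$. Each $\Phi_\Lambda$ meets exactly one of them. The sets $\{\Lambda:\Phi_\Lambda\cap T_j\ne\emptyset\}$, $j=1,2$, therefore partition $\Sigma$. They are nonempty, and closed by compactness, which is impossible. This completes the induction.

In particular, $T$ is nonempty and connected. The closed sets
\[
T_\pm=\{Z\in T:k_\pm(Z)\ge\lceil(t-p)/2\rceil\}
\]
cover $T$ and are exchanged by $Z\mapsto-Z$. Hence both are nonempty, and they have a common point $Z$. The matrices $Y_\pm=\frac12J(I\pm Z)J^H$ prove Claim 3.

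We now deduce (b). If $r\le p$, take $X_i=X/N$. Otherwise let $2^j$ be the least power of two greater than $r-p$, so that $2^j\le2(r-p)$. Apply Claim 3 for $j$ rounds, splitting any piece of rank at most $p$ into two equal halves. This shows that every $Y\succeq0$ of rank at most $r$ has a $(p,2^j)$-decomposition.

Finally, suppose that every such $Y$ has a $(p,\ell)$-decomposition, and let $Y_1$ be one of its terms. Put $Y_0=\frac{\ell}{\ell+1}Y_1$. Then $\cA(Y_0)=\cA(Y)/(\ell+1)$, and $Y-Y_0\succeq0$ has rank at most $r$. A $(p,\ell)$-decomposition of $Y-Y_0$, together with $Y_0$, is a $(p,\ell+1)$-decomposition of $Y$. Induction on $\ell$ proves (b).

\medskip\noindent
\textbf{Step 4: subspaces with nearly scalar compressions.}

Put $M=m+1$. In this step $B_1,\dots,B_m\in\cH^s$ are arbitrary. We combine Lemma \ref{lem:BP} with Rado's centerpoint argument \cite{Rado} and with the successive orthogonalization used for higher rank numerical ranges \cite{KLV,LP}.

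\smallskip\noindent
\emph{Claim 4. Let $q\ge p$, and let $R\in\cH^s$ satisfy $\tr R=1$ and $0\preceq R\preceq I/\big(q(q+p)M^2\big)$. Then there are orthonormal vectors $v_1,\dots,v_q$ and a point $c\in\mR^m$ such that}
\[
\sum_{i=1}^q\cB(v_iv_i^H)=q\,\cB(R),\qquad v_i^HB_kv_j=c_k\delta_{ij}\quad(p<i,j\le q,\ 1\le k\le m).
\]

Set $K=M(q+p)$. Then $R\preceq I/(qMK)$, and in particular $s\ge qMK$. For a nonzero subspace $E$ let
\[
W(E)=\conv\{\cB(xx^H):x\in E,\ x^Hx=1\},
\]
and let $\mathcal D$ be the intersection of the sets $W(E)$ over all $E$ of codimension less than $K$. These sets are compact and convex. We first prove that
\begin{equation}\label{eq:split}
q\,\cB(R)\in W(\mF^s)+(q-1)\mathcal D .
\end{equation}

Fix $\lambda\in\mR^m$. Let $\beta_1\ge\dots\ge\beta_s$ be the eigenvalues of $\sum_k\lambda_kB_k$, and let $E_0$ be spanned by the first $MK$ vectors of a corresponding orthonormal eigenbasis. Any $M$ subspaces of codimension less than $K$ contain a common unit vector of $E_0$. By Helly's theorem in $\mR^m$, the sets $W(E\cap E_0)$ with $\operatorname{codim}E<K$ have a common point. Hence $\mathcal D$ is nonempty and $\max_{c\in\mathcal D}\lambda^\top c\ge\beta_{MK}$. In the same eigenbasis, the diagonal entries of $R$ are nonnegative and sum to $1$, and the first $MK$ of them sum to at most $1/q$. Therefore
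\[
q\,\lambda^\top\cB(R)\le\beta_1+(q-1)\beta_{MK}\le\max_{y\in W(\mF^s)}\lambda^\top y+(q-1)\max_{c\in\mathcal D}\lambda^\top c .
\]
Since $\lambda$ is arbitrary, the separation theorem gives \eqref{eq:split}.

By \eqref{eq:split} and Lemma \ref{lem:BP}, there are $c\in\mathcal D$, orthonormal vectors $u_1,\dots,u_p$, and numbers $y_i\ge0$ with $\sum_iy_i=1$, such that
\begin{equation}\label{eq:uc}
q\,\cB(R)=\sum_{i=1}^py_i\,\cB(u_iu_i^H)+(q-1)c .
\end{equation}

Next we choose unit vectors $w_1,\dots,w_q$ with $\cB(w_jw_j^H)=c$. Given $w_1,\dots,w_{j-1}$, let $E$ be the orthogonal complement of all the vectors
\[
x,\ B_1x,\ \dots,\ B_mx,\qquad x\in\{u_1,\dots,u_p,w_1,\dots,w_{j-1}\}.
\]
Its codimension is at most $M(p+q-1)=K-M$, so $\dim E\ge2$. Suppose that no unit vector $w\in E$ has $\cB(ww^H)=c$. Apply Claim 1, for projections of rank one, to the compressions of the $B_k$ to $E$. It gives $\lambda$ and an eigenvalue $\gamma_1>\lambda^\top c$ with fewer than $m$ eigenvalues below it. The eigenvectors with eigenvalues at least $\gamma_1$ span a subspace $E'\subseteq E$ of codimension less than $K$ in $\mF^s$. Every $y\in W(E')$ satisfies $\lambda^\top y\ge\gamma_1>\lambda^\top c$, contrary to $c\in\mathcal D$. So $w_j$ can be chosen in $E$.

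Now put
\[
v_i=\sqrt{y_i}\,u_i+\sqrt{1-y_i}\,w_i\quad(i\le p),\qquad v_i=w_i\quad(p<i\le q).
\]
These vectors are orthonormal. By construction $w_j^HB_ku_i=0$ for all $i,j$, and $w_i^HB_kw_j=c_k\delta_{ij}$. Thus $\sum_i\cB(v_iv_i^H)$ equals the right-hand side of \eqref{eq:uc}, and Claim 4 follows.

We shall apply it to the compressions to a balanced subspace, with $R$ the normalized identity. This gives, for $q\ge p$:
\begin{itemize}
\item[$(*)$] Every balanced subspace of dimension at least $q(q+p)M^2$ contains a balanced subspace of dimension $q$. The latter contains a subspace of dimension $q-p$ to which every $B_k$ compresses to a real scalar matrix.
\end{itemize}

\noindent
\textbf{Step 5: proof of (c).}

Let $s=pN$ and let the $B_k$ be given by \eqref{eq:B}. Put
\[
N_1=2pM^2,\qquad N_2=4p^2M^3,\qquad N'=N_1+N_2 .
\]
Since $M\ge2$, we have
\[
N\ge17p^5M^8\ge16p^5M^8+4p^3M^5=pM^2N_2(N_2+1)\ge N'.
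\]
So $(*)$ applies to $\mF^{pN}$ with $q=pN_2$. It yields a balanced subspace $E_*$ of dimension $pN_2$, and a subspace $E_c\subset E_*$ of dimension $p(N_2-1)$ to which each $B_k$ compresses to $c_kI$.

The complement $E_*^\perp$ is balanced and has dimension $p(N-N_2)\ge pN_1$. For $q=p$, the dimension required in $(*)$ is $2p^2M^2=pN_1$. We may therefore remove mutually orthogonal balanced subspaces of dimension $p$ from $E_*^\perp$ until exactly $pN_1$ dimensions remain. The remainder and $E_*$ together span a balanced subspace $E$ of dimension $pN'$. It remains to split $E$.

Identify $E$ with $\mF^{pN'}$, and keep the name $B_k$ for the compressions, which have trace zero. Put $C_k=B_k-c_kI$. Let $L$ be the orthogonal complement of $E_c$ in $E$, so that $\dim L=p(N_1+1)$. Since $C_k$ compresses to zero on $E_c$, we have $C_kE_c\subseteq L$. Hence the ranges of all the $C_k$ lie in
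\[
S=L+C_1L+\dots+C_mL .
\]
The dimension $t$ of $S$ satisfies
\[
2t\le2Mp(N_1+1)=N_2+2pM\le N'.
\]
Choose an orthonormal basis of $E$ whose first $t$ vectors span $S$. Then $C_k=\diag(C_k',0)$, with $C_k'\in\cH^t$ and $\tr C_k'=-pN'c_k$.

Apply (b) to $I_t$ and $C_1',\dots,C_m'$. It gives matrices $U_1,\dots,U_{N'}\in\mF^{t\times p}$ with
\[
\sum_{i=1}^{N'}U_iU_i^H=I_t,\qquad C_k'\bullet U_iU_i^H=-pc_k .
\]
The $t\times pN'$ matrix $U=[U_1\ \cdots\ U_{N'}]$ satisfies $UU^H=I_t$. As in Naimark's dilation, we append rows to obtain a unitary matrix $V=[V_1\ \cdots\ V_{N'}]$, where each $V_i$ has $p$ columns. Then
\[
B_k\bullet V_iV_i^H=C_k'\bullet U_iU_i^H+pc_k=0
\]
for all $i$ and $k$. The ranges of the $V_i$ split $E$ into mutually orthogonal balanced subspaces of dimension $p$. This proves (c).

\medskip\noindent
\textbf{Step 6: optimality of $\kappa(p)$.}

Let $\rank X>p$, and choose $J\in\mF^{n\times(p+1)}$ with $J^HXJ=I_{p+1}$. The trace-zero matrices in $\cH^{p+1}$ have a basis $D_1,\dots,D_{\kappa(p)+1}$. Put $A_k=JD_kJ^H$, so that $\cA(X)=0$. In a $(p,N)$-decomposition, each $J^HX_iJ$ would be orthogonal to all the $D_k$, and hence a real multiple of $I_{p+1}$. Its rank is at most $p$, so it would be zero. This contradicts $\sum_iJ^HX_iJ=I_{p+1}$.
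\end{proof}

\begin{remark}
Theorem \ref{thm:main} also strengthens the rank-one decomposition \eqref{eq:old} itself. Let $r=pN$ and $m\ge d$, and apply \eqref{eq:old} to each term $X_i$, which has rank exactly $p$. The result is a decomposition \eqref{eq:old} of $X$ whose terms fall into groups of size $p$, and the group sums have equal inner products with all $m$ matrices.
\end{remark}

\begin{remark}
A lower bound on $N$ is needed in (c). Let $N\ge2$ and $X=I_{pN}$. Take for the $A_k$ a basis of the Hermitian matrices supported on the first row and column; there are $d(pN-1)+1$ of them. A $(p,N)$-decomposition would have $X_ie_1=e_1/N$. But if $X_i=V_iV_i^H$ with $V_i\in\mF^{pN\times p}$, then $[V_1\ \cdots\ V_N]$ is unitary. So $X_i$ is a projection and cannot have the eigenvalue $1/N$.

Any general result for $r=pN$ with $N\ge2$ thus requires $m\le d(pN-1)$. Taking $N=2$ shows that (a) is within a factor two of the best bound valid for all $N$. Taking $m=\kappa(p)$ forces $N>(p+1)/2$. The threshold in (c) is far larger than this, and we have not determined the least valid one. Also, unlike the proof in \cite{HJZ}, ours is an existence proof and comes with no bound on running time.
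\end{remark}

The ranks of the terms need not be equal.

\begin{corollary}
For every $p$ there is $r_0(p)$ with the following property. Let $m\le\kappa(p)$, let $X\succeq0$ have rank $r\ge r_0(p)$, and let $r=p_1+\dots+p_N$ with integers $p_i\ge p$. Then $X=\sum_iX_i$ with $X_i\succeq0$, $\rank X_i=p_i$ and $\cA(X_i)=(p_i/r)\cA(X)$.
\end{corollary}

\begin{proof}
By \eqref{eq:red} with $s=r$, we must split $\mF^r$ into mutually orthogonal balanced subspaces of dimensions $p_i$. Call a part \emph{large} if $p_i\ge m$, and put $\rho=2m^2(m+1)^2$. From a balanced subspace of dimension at least $p_i+\rho$ we can remove a balanced subspace of dimension $p_i$. For a large part this follows from Claim 2, and otherwise from $(*)$.

If $r$ is large enough in terms of $p$, then either the large parts sum to at least $\rho$, or some value $q<m$ occurs at least $17q^5(m+1)^8\ge\rho$ times among the parts. Reserve the large parts in the first case and the parts equal to $q$ in the second, and remove all other parts one at a time. Split the remaining subspace by Claim 2 in the first case, and by Step 5 with $q$ in place of $p$ in the second.
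\end{proof}

\section{The Joint Numerical Range}\label{sec:jnr}

In \cite{HJZ}, the rank-one decomposition is used to prove that five quaternion Hermitian forms have a convex joint image. The sets that correspond to our decomposition are defined by projections.

\begin{definition}
For $A_1,\dots,A_m\in\cH^n$ and $1\le p\le n$, the normalized \emph{joint $p$-numerical range} is
\[
\cF_p(A_1,\dots,A_m)=\{\cA(P)/p:\ P\text{ is a projection of rank }p\}.
\]
\end{definition}

These sets can fail to be convex already for four complex matrices \cite{CLP}. Convexity is known for many more matrices if projections are replaced by arbitrary positive semidefinite matrices of low rank.

\begin{theorem}[Au-Yeung and Poon \cite{AP}]\label{thm:AP}
Let $\mF$ be $\mR$, $\mC$ or $\mH$. If $n\ge p+2$ and $m<h(p+1)$, then the set $\{\cA(Y):Y\succeq0,\ \tr Y=1,\ \rank Y\le p\}$ is convex.
\end{theorem}

For the same number of matrices, our method shows that $\cF_p$ contains the convex hull of every joint numerical range of sufficiently high order.

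\begin{theorem}\label{thm:jnr}
If $m\le\kappa(p)+1$ and $2p^2(m+1)^2\le\ell\le n$, then
\[
\conv\cF_\ell(A_1,\dots,A_m)\subseteq\cF_p(A_1,\dots,A_m).
\]
For $m=\kappa(p)+2$ and any $p<\ell\le n$, there are matrices for which this inclusion fails.
\end{theorem}

\begin{proof}
A point of $\conv\cF_\ell$ has the form $\cA(R)$ with $\tr R=1$ and $0\preceq R\preceq I/\ell$. For $m\le\kappa(p)$, Claim 4 with $q=p$ shows that it lies in $\cF_p$. The proof of Claim 4 uses the bound on $m$ only through Lemma \ref{lem:BP}. Since $n\ge8p^2\ge p+2$, Theorem \ref{thm:AP} gives the conclusion of that lemma for $m=\kappa(p)+1$ as well.

For the last assertion, let the $A_k$ be a basis of the Hermitian matrices supported on the leading block of order $p+1$. Averaging the coordinate projections of rank $\ell$ gives $\cA(I/n)\in\conv\cF_\ell$. Any Hermitian $P$ with $\cA(P)/p=\cA(I/n)$ has leading block $(p/n)I_{p+1}$, and so has rank greater than $p$.
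\end{proof}

\section{S-Procedure}\label{sec:S}

The $\mathcal S$-Procedure converts an implication between quadratic inequalities into a single inequality with multipliers. He, Jiang and Zhu \cite{HJZ} proved that it is lossless for four quaternion constraints. Theorem \ref{thm:jnr} gives a version for $\kappa(p)$ constraints on matrices with orthonormal columns, at the cost of increasing the number of columns in the conclusion. Write
\[
\mathcal V_\ell=\{V\in\mF^{n\times\ell}:V^HV=I_\ell\},\qquad g_k(V)=A_k\bullet VV^H\quad(0\le k\le m).
\]

\begin{theorem}
Let $m\le\kappa(p)$ and $2p^2(m+2)^2\le\ell\le n$, and suppose that some $V_0\in\mathcal V_\ell$ has $g_k(V_0)>0$ for $1\le k\le m$. If
\[
g_1(V)\ge0,\ \dots,\ g_m(V)\ge0\ \Longrightarrow\ g_0(V)\ge0\qquad\text{for all }V\in\mathcal V_p,
\]
then there are $\tau_1,\dots,\tau_m\ge0$ with $g_0(V)\ge\sum_k\tau_kg_k(V)$ for all $V\in\mathcal V_\ell$.
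\end{theorem}

\begin{proof}
By Theorem \ref{thm:jnr}, the set $\conv\cF_\ell(A_0,\dots,A_m)$ misses the open convex cone $\{y:y_0<0,\ y_1,\dots,y_m>0\}$. Separation gives $\tau_0,\dots,\tau_m\ge0$, not all zero, with $\tau_0g_0\ge\sum_{k\ge1}\tau_kg_k$ on $\mathcal V_\ell$. Evaluating at $V_0$ shows that $\tau_0>0$, and we divide by $\tau_0$.
\end{proof}

\section{Quaternion Quadratically Constrained Quadratic Optimization}\label{sec:qcqp}

In \cite{HJZ}, the rank-one decomposition yields an exact semidefinite relaxation for quadratic programs with four constraints. Theorem \ref{thm:main} preserves the sum of the terms, so it applies to programs in which many blocks are coupled through that sum. For a set $\mathcal K\subseteq\cH^n$ and variables $V_1,\dots,V_N\in\mF^{n\times p}$, consider
\[
\mathrm{(P)}\qquad\max\ \min_{1\le i\le N}A_0\bullet V_iV_i^H\quad\text{s.t.}\quad A_k\bullet V_iV_i^H\le b_k\ \ (1\le i\le N,\ 1\le k\le m),\quad\sum_{i=1}^NV_iV_i^H\in\mathcal K .
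\]
For example, if $n=pN$ and $\mathcal K=\{I\}$, the blocks must form a unitary matrix. The problem has the relaxation
\[
\mathrm{(R)}\qquad\max\ \frac{A_0\bullet X}{N}\quad\text{s.t.}\quad A_k\bullet X\le Nb_k\ \ (1\le k\le m),\quad X\succeq0,\quad X\in\mathcal K .
\]
This is a semidefinite program when $\mathcal K$ is defined by linear matrix inequalities, however many there are.

\begin{theorem}
Let $n\le pN$. Suppose that $m+1\le dp$, or that $m+1\le\kappa(p)$ and $N\ge\min\{2(n-p),\,17p^5(m+2)^8\}$. Then $\mathrm{(P)}$ and $\mathrm{(R)}$ have the same optimal value. Every optimal solution of $\mathrm{(R)}$ equals $\sum_iV_iV_i^H$ for some optimal solution of $\mathrm{(P)}$.
\end{theorem}

\begin{proof}
If $(V_i)$ is feasible for (P), then $X=\sum_iV_iV_i^H$ is feasible for (R), and its objective value is at least as large. Conversely, let $X$ be feasible for (R). Theorem \ref{thm:main}, applied to $A_0,\dots,A_m$, gives $X=\sum_iV_iV_i^H$ with $A_k\bullet V_iV_i^H=A_k\bullet X/N$ for all $i$ and $k$. These blocks are feasible for (P) and have the same objective value as $X$.
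\end{proof}

\end{document}
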